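# Strong Rationality with Few Features: The Cost of Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy inverse correlated equilibrium (MaxEnt ICE) predicts play from observed behavior and $K$ known utility features. Its predictions are *strongly rational*: under every linear utility, they have no more regret than the observed behavior. For swap regret with $A$ actions per player, a polynomial-size linear program enforces this requirement up to a factor $A$. One might expect a much better factor when the features are few.

We show that the exponent of this factor cannot be improved. Under the Exponential Time Hypothesis, for every $\gamma>0$, no polynomial-time algorithm checks strong rationality within a factor $A^{1-\gamma}$, even in two-player games with $(\log\log A)^{O(1)}$ features. With a constant number of players, it is equally hard to find a prediction that meets this tolerance and attains a fixed fraction of the optimal entropy. Unconditionally, for every sufficiently large constant $K$, linear programs that describe the strongly rational behaviors of three-player games within this tolerance require size $A^{\Omega(\gamma^2\sqrt K)}$.

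## 1. Introduction

An observer who wants to predict strategic behavior seldom knows the players' utilities, but can often name the few quantities on which they depend. Waugh, Ziebart and Bagnell (2011) turn this knowledge into a prediction method. They keep the behaviors that have no more regret than the demonstration under any weighting of the features, and they select the one of maximum entropy. In their routing experiment, four features describe over 16,000 outcomes.

Their program has a group of constraints for each deviation. Swap regret, which defines approximate correlated equilibrium, has $A^A$ deviations per player, so they recommend internal regret as a substitute. The two regrets can differ by a factor $A$ (Waugh et al., 2013, Lemma 1). We ask how much of this loss an efficient method can avoid when the number of features is small.

Geometry gives some reason for optimism. Strong rationality says that one polytope of regret vectors lies inside another, and both lie in $\mathbb R^K$. For a single player, these polytopes are Minkowski sums. Exact containment is coNP-complete already for sums of segments, or zonotopes (Kulmburg and Althoff, 2021). Under the Exponential Time Hypothesis it requires a running-time exponent linear in the dimension (Froese et al., 2026). Yet centered zonotope containment can be approximated within a factor that depends only on the dimension (Eisenbrand et al., 2026). A similar guarantee for regret would replace the factor $A$ by a function of $K$.

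Regret, however, is scaled about the origin, which approaches the boundary of the polytope when the demonstration is nearly an equilibrium. We prove that in this setting the factor $A^{1-\gamma}$ is out of reach. Under the Exponential Time Hypothesis this holds for all polynomial-time algorithms with only $(\log\log A)^{O(1)}$ features. For linear programs of any fixed polynomial size, it holds unconditionally with a constant number of features. Our running-time exponent is smaller than that of Froese et al., but their containment bound concerns the exact problem. We know of no earlier bound with a polynomial gap in so few dimensions. The question also differs from that of Kuleshov and Schrijvers (2015), who search for utilities under which given play is an equilibrium.

The main difficulty is to fit a hard problem into a very short utility vector. We let each weight be an algebraic number whose real conjugates store many bits. Each recommended action poses a test of these weights, and the most profitable deviation supplies the answer. Since swap regret adds the gains over all recommendations, it counts the tests that are passed.

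We first fix notation and record what can be done efficiently. We then treat algorithms and linear programs in turn. All proofs are in the Appendix.

## 2. Game Theory Background

**Definition 1.** A **linearly parameterized game** has $N$ players with at most $A$ actions each, an outcome set $\mathcal A$, and a **feature vector** $\theta^i_a\in\mathbb R^K$ for each player $i$ and outcome $a$. Under **utility weights** $w\in\mathbb R^K$, player $i$ receives $\langle\theta^i_a,w\rangle$.

A **behavior** is a distribution $\sigma$ on $\mathcal A$. The regret vector for playing $y$ whenever $x$ is recommended, and the **swap regret**, are

$$
r_{ixy}(\sigma)=\sum_{a:\,a_i=x}\sigma_a\big(\theta^i_{y,a_{-i}}-\theta^i_a\big),
\qquad
R(\sigma,w)=\max_i\sum_x\max_y\,\langle r_{ixy}(\sigma),w\rangle .
$$

Throughout, $\sigma$ denotes the demonstrated behavior. Algorithms are deterministic and receive games and behaviors as explicit tables of rational numbers.

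**Definition 2.** The behaviors that are **strongly rational with tolerance** $\kappa\ge1$ form the set

$$
\mathcal S_\kappa=\{\tau:\ R(\tau,w)\le\kappa R(\sigma,w)\ \text{ for all } w\in\mathbb R^K\}.
$$

A **$\kappa$-relaxation** is a linear system in $\tau$ and auxiliary variables whose projection $\mathcal Q$ satisfies $\mathcal S_1\subseteq\mathcal Q\subseteq\mathcal S_\kappa$. Its **size** is its number of inequalities.

The set $\mathcal S_1$ is the ICE polytope for swap regret. A multiplicative tolerance of this kind also appears in the transfer rationality property of Waugh et al. MaxEnt ICE maximizes the Shannon entropy $H$ over $\mathcal S_1$, and we write $H^*$ for the optimum.

Three standard constructions serve as benchmarks.

**Proposition 1.** *The following systems can be built in time polynomial in the input length and the stated size.*

1. *An $A$-relaxation of size $|\mathcal A|+\mathrm{poly}(N,A)$.*
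2. *An exact description of $\mathcal S_1$ of size $|\mathcal A|+(NA+K)^{O(K)}$.*
3. *For features in $[-1,1]^K$ and $0<\nu\le1/2$, a system of size $|\mathcal A|+NA^2\nu^{-O(K)}$ that admits all of $\mathcal S_1$ and implies $R(\tau,w)\le R(\sigma,w)+\nu\|w\|_1$ for all $w$.*

The third construction shows that few features do help with a fixed additive slack. Such a guarantee says little about the utilities under which the demonstration has regret far below that slack. Our lower bounds concern these utilities.

## 3. Hardness of Prediction with Few Features

We use the **Exponential Time Hypothesis** (ETH) through the following consequence: satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ (Impagliazzo, Paturi and Zane, 2001). Running times below may carry an additional factor polynomial in the input length.

**Theorem 1.** *Assume ETH, and fix $\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$. There is a constant $C$ such that no algorithm with running time $A^{O(K^{1/2-\epsilon})}$ distinguishes*

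$$
\tau\in\mathcal S_1\qquad\text{from}\qquad\tau\notin\mathcal S_{A^{1-\gamma}},
$$

*even in two-player games with $K\le(\log\log A)^C$.*

In particular, time $2^{\mathrm{poly}(K)}\mathrm{poly}(A)$ does not suffice. The difficulty remains when the algorithm may choose its own prediction.

**Theorem 2.** *Assume ETH, and fix $\gamma,\epsilon$ as above and $\alpha\in(0,1]$. There is a constant $C$ such that no algorithm with running time $A^{O(K^{1/2-\epsilon})}$ always outputs*

$$
\hat\sigma\in\mathcal S_{A^{1-\gamma}}\qquad\text{with}\qquad H(\hat\sigma)\ge\alpha H^*,
$$

*even in games with $3+\lceil3/\alpha\rceil$ players and $K\le(\log\log A)^C$.*

At tolerance $A$, Proposition 1 reduces both tasks to convex programs of polynomial size. The exponent of the tolerance is therefore sharp. The rest of this section describes the reduction.

### 3.1. Regret Tables

A **table** $T$ is an array of linear forms $T_{x,y}$ on $\mathbb R^K$ with $m$ rows. Its row values and its value are

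$$
T_x(w)=\max\{0,\ \max_y T_{x,y}(w)\},\qquad T(w)=\frac1m\sum_xT_x(w).
$$

Two tables $D$ and $T$, with $m$ rows each, define a game. Pad them with zero forms to have the same columns, and let $X$ be the disjoint union of their row sets. Player 1 chooses a row in $X$ or a column, and player 2 chooses a row in $X$. When player 1 chooses column $y$ against row $x$, its feature vector is the coefficient vector of entry $(x,y)$. All other features are zero.

Let $\sigma$ be uniform on the outcomes $(x,x)$ for the rows of $D$, and define $\tau$ likewise for $T$. Then

$$
R(\sigma,w)=D(w),\qquad R(\tau,w)=T(w). \tag{1}
$$

To obtain a gap close to $A$, we need a gap close to $m$ and not many more than $m$ columns.

### 3.2. Packing an Assignment into Few Numbers

Let $p_1,\dots,p_r$ be the first $r$ primes, let $\ell=2^r$, and put $\mathbb L=\mathbb Q(\sqrt{p_1},\dots,\sqrt{p_r})\subset\mathbb R$. The $\ell$ numbers $\omega_S=\prod_{j\in S}\sqrt{p_j}$ form a basis of $\mathbb L$ over $\mathbb Q$ (Besicovitch, 1940). Their integer combinations form a ring $\mathcal O$.

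For $g\in\{0,1\}^r$, let $\beta\mapsto\beta^g$ be the automorphism that negates those $\sqrt{p_j}$ with $g_j=1$. Write $\beta^{(j)}$ when only $\sqrt{p_j}$ is negated, and set $\beta^{(0)}=\beta$. One number $\beta$ thus represents an array $(\beta^g)_g$ of $\ell$ real numbers. Arithmetic acts entrywise on these arrays, and $\beta\mapsto\beta^{(j)}$ flips bit $j$ of the index.

For $\beta=\sum_S\beta_S\omega_S$, define

$$
\|\beta\|=\sum_S|\beta_S|\,\omega_S,\qquad E=\prod_{j\le r}(1+p_j)\ \ge\ \sum_S\omega_S .
$$

This norm is submultiplicative and invariant under conjugation. It bounds every coefficient and every conjugate of $\beta$.

A **program** is a sequence of registers $b_1,\dots,b_k$ with values in $\mathbb L$. Each register is an input, a constant in $\mathcal O$, a conjugate $b_i^{(j)}$ of an earlier register, or a sum, difference or product of two earlier registers.

**Lemma 1.** *Let $n=2^L$ with $L\ge2$, and let $1\le r\le L$. From a 3-CNF formula with at most $n/3$ clauses, one can compute in time $\mathrm{poly}(n)$ an integer $B$ with $\log B=O(L\log L)$ and a program with $k=O(Ln/\ell)$ registers and constants of norm at most $B$, such that:*

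1. *If the formula is satisfiable, some inputs in $\mathcal O$ give $b_k\ge0$ and $\|b_i\|\le B$ for all $i$.*
2. *Otherwise, all inputs in $\mathbb L$ give $b_k<0$.*

The packing idea comes from homomorphic encryption. Gentry, Halevi and Smart (2012) move packed data with automorphisms and permutation networks, and Cheon et al. (2017) store approximate values in conjugates. Routing is also standard in probabilistically checkable proofs (Polishchuk and Spielman, 1994), and vector-valued variables are used for parameterized inapproximability by Guruswami et al. (2024). For our purpose it matters that the second case covers *all* inputs in $\mathbb L$. The tests will not have to check integrality or size.

### 3.3. Tests with Short Answer Lists

A test asks for one linear combination of the registers. The next lemma provides almost as many tests as there are possible answers, while a small number of tests determines every register.

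**Lemma 2.** *Put $G=3kE^2B$ and $t=2^{k+1}+1$. For some $m$ with $G^{L\ell}\le m\le4G^{2L\ell}$, one can compute in time $\mathrm{poly}(m)$ vectors $u_1,\dots,u_m\in\mathcal O^k$ and a set $Y\subset\mathcal O$ with $|Y|\le m^{1+1/L}$, such that:*

1. *$\langle u_x,b\rangle\in Y$ for every $x$ and every $b\in\mathcal O^k$ with $\max_i\|b_i\|\le B$.*
2. *No nonzero real quadratic form vanishes at $u_x$ for $t$ distinct indices $x$.*

*The entries of the $u_x$ and the elements of $Y$ have norm $G^{O(L)}$.*

We will use these vectors for the tensor consistency check of Arora et al. (1998). Utilities are linear by definition, so no linearity test is needed. As in Håstad, Phillips and Safra (1993), the gap has an algebraic source and does not rely on the PCP theorem.

### 3.4. Utilities as Proofs

The utility weights are $w=(w_0,(z_j,Z_j)_{j=0}^r)$, where $w_0\in\mathbb R$, $z_j\in\mathbb R^k$, and $Z_j$ is a symmetric $k\times k$ matrix. Hence $K=O(rk^2)$. A run $b$ of the program has the **intended weights**

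$$
w_0=1,\qquad z_j=b^{(j)},\qquad Z_j=z_jz_j^{\mathsf T}.
$$

For $x\le m$, $y\in Y$ and $0\le j\le r$, define the linear forms

$$
\begin{aligned}
\delta_{xyj}(w)&=\langle u_x^{(j)},z_j\rangle-y^{(j)}w_0,\\
q_{xyj}(w)&=\langle u_x^{(j)},Z_ju_x^{(j)}\rangle-2y^{(j)}\langle u_x^{(j)},z_j\rangle+(y^{(j)})^2w_0 .
\end{aligned}
$$

At intended weights, $q_{xyj}=\delta_{xyj}^2$. For a small $\eta>0$, the test table is

$$
T_{x,y}=w_0-\eta^{-2}\sum_{j=0}^rq_{xyj}. \tag{2}
$$

The demonstration restricts which weights need to be considered. We define **guards**, which are forms that are nonnegative at the intended weights of any run with $b_k\ge0$.

- The **local guards** of row $x$ are $q_{xyj}$ and $q_{xyj}\pm2\eta\,\delta_{xyj}+\eta^2w_0$, for all $y$ and $j$.
- The **global guards** are $(z_0)_k$ and both signs of each linearized instruction. To linearize an instruction, move its terms to one side and replace $b_i$ by $(z_0)_i$, a conjugate $b_i^{(j)}$ by $(z_j)_i$, a product $b_ib_{i'}$ by $(Z_0)_{ii'}$, and a constant $\beta$ by $\beta w_0$.

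Row $x$ of the demonstration table $D$ consists of

$$
w_0,\qquad \pm B^{-2}w_i\ \text{ for every coordinate } w_i \text{ of } w,\qquad -m\eta^{-3}\psi, \tag{3}
$$

where $\psi$ ranges over the global guards and the local guards of row $x$.

**Lemma 3.** *With a suitable $\eta$, followed by rounding and rescaling, (2) and (3) yield rational tables with $m$ rows and $O(r|Y|+K)$ columns, computable in time $\mathrm{poly}(m,n)$, such that:*

1. *If the formula is unsatisfiable, then $T(w)\le D(w)$ for all $w$.*
2. *If it is satisfiable, then some $w$ has $T_x(w)\ge\frac{m}{5t}D(w)>0$ for every row $x$.*

Taking $\ell=n/\mathrm{polylog}(n)$ gives $K=\mathrm{polylog}(n)$ and $\log A=n/\mathrm{polylog}(n)$. The gap $m/(5t)$ is then $A^{1-o(1)}$.

## 4. Linear Descriptions with Constantly Many Features

The description of the ICE polytope by Waugh et al. is a linear system with auxiliary variables. For systems of that kind, we can drop ETH and hold $K$ fixed.

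**Theorem 3.** *Fix $\gamma\in(0,1)$ and $K$ with $\sqrt K\ge180/\gamma^2$. For every sufficiently large $A$, there are a three-player game, with $K$ features and at most $A$ actions per player, and a demonstration for which every $A^{1-\gamma}$-relaxation has size at least*

$$
A^{\gamma^2\sqrt K/180-1}.
$$

The relaxation may depend on the game and the demonstration in any way, and it need not be efficiently constructible.

The proof uses the link between linear programs and nonnegative factorizations (Yannakakis, 1991; Braun et al., 2012). Following Braverman and Moitra (2013) and Braun and Pokutta (2013), we sample a term of a factorization and bound the information it carries. Their arguments exploit fully independent coordinates. Our utilities have a constant number of parameters, so we need a bound that uses only limited independence.

**Lemma 4.** *Fix an even $d\ge2$. Let $p$ be a sufficiently large integer, let $m\ge d$, and put $h=pm$. Let $a$ be uniform on $[h]^{[m]\times[p]}$. Independently, let $b$ be a finitely supported random variable that determines labels $(j_x,v_x)\in[p]\times[h]$, $x\in[m]$, which are uniform and $d$-wise independent. Put*

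$$
\mathrm{hit}(a,b)=|\{x:\ a_{x,j_x}=v_x\}|.
$$

*Suppose that $\Pr[a\notin\mathcal G]\le1/(4hm)$ and $1\le\rho\le m/(2d+4)$. If the matrix $\rho-\mathrm{hit}(a,b)$, with rows $a\in\mathcal G$, is a sum of $S$ nonnegative rank-one matrices, then*

$$
S\ge\frac{p^{d/4}}{4m(2d)^d}.
$$

In the application, $a$ selects a random set of available deviations and $b$ selects a utility. With $K$ fixed, utilities produce only polynomially many patterns of profitable deviations. A union bound then shows that almost every $a$ gives a strongly rational behavior.

## 5. Conclusion

For swap regret, a compact feature representation does not make strong rationality efficiently approximable. Tolerance $A$ is attainable in polynomial time. Under ETH, tolerance $A^{1-\gamma}$ is not, even with $(\log\log A)^{O(1)}$ features, and the same holds for maximum entropy prediction. For linear relaxations of any fixed polynomial size, a constant number of features gives an unconditional obstruction.

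Two gaps remain. Our exponents are about $\sqrt K$, whereas exact enumeration has an exponent linear in $K$. Also, Theorem 1 does not exclude a running time $f(K)\,\mathrm{poly}(A)$ for arbitrarily fast-growing $f$.

## Appendix

### Efficient Descriptions

**Proof of Proposition 1.** The function $R(\sigma,\cdot)$ is the support function of

$$
\mathcal P=\Big\{\sum_{i,x,y}\lambda_{ixy}r_{ixy}(\sigma):\ \lambda\ge0,\ \ \sum_y\lambda_{ixy}=\pi_i\ \text{ for all } i,x,\ \ \sum_i\pi_i=1\Big\}.
$$

For part 1, require $r_{ixy}(\tau)\in\mathcal P$ for all $i,x,y$. Every $\tau\in\mathcal S_1$ satisfies this. Conversely, it bounds each of the at most $A$ summands of a player's regret by $R(\sigma,w)$.

For a fixed $w$, the condition $R(\tau,w)\le R(\sigma,w)$ takes $O(NA^2)$ inequalities, with one auxiliary variable for each inner maximum. It remains to choose the weights at which to impose it.

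For part 2, cut $\mathbb R^K$ by the coordinate hyperplanes and by the hyperplanes $\langle r_{ixy}(\sigma)-r_{ixy'}(\sigma),w\rangle=0$. Subdivide each cell according to which player has the largest regret. This gives pointed cones with $(NA+K)^{O(K)}$ extreme rays in total, which standard arrangement enumeration finds. On each cone, $R(\sigma,\cdot)$ is linear and $R(\tau,\cdot)$ is sublinear. It therefore suffices to impose the condition on these rays.

For part 3, both regrets are 2-Lipschitz in $\|\cdot\|_1$. Impose the condition on a $\nu/4$-net of the unit sphere. ∎

### The Reduction from Satisfiability

**Proof of Lemma 1.** Write $g\oplus j$ for $g$ with bit $j$ flipped, and set $g\oplus0=g$. Truth values are $\pm1$, with $1$ meaning true.

*Arrays.* Give each occurrence of a literal its own position in $\{0,1\}^L$. Fill the unused positions with unit clauses on fresh variables. Let $\pi_1$ cycle through the occurrences of each variable, let $\pi_2$ cycle through the positions of each clause, and let $W(g)$ be the sign of the literal at $g$. The formula is satisfiable exactly when there are Boolean arrays $V,U$ with

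$$
V=V\circ\pi_1,\qquad U=VW,\qquad\max(U,\ U\circ\pi_2,\ U\circ\pi_2^2)=1 .
$$

Every permutation of $\{0,1\}^L$ is a composition of $2L-1$ layers, each of which exchanges some of the pairs $\{g,g\oplus j\}$ for one $j$ (Beneš, 1964). The layers can be found in time $\mathrm{poly}(n)$. For each layer, introduce an unknown array for its output and a prescribed array that marks the exchanged positions.

Every condition now involves at most four array entries at each position. In conjunctive normal form, the conditions become $O(L)$ **templates**. A template is a disjunction of four terms $\varsigma V(g\oplus j)$, where $\varsigma=\pm1$ and $V$ is one of the arrays, and it must hold at every $g$. Terms may repeat.

Cut each array into $n/\ell$ arrays on $\{0,1\}^r$ by fixing the last $L-r$ bits. Flipping one of those bits simply refers to another piece. We obtain $O(Ln/\ell)$ arrays and $h=O(Ln/\ell)$ templates on $\{0,1\}^r$.

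*Encoding.* Put $s=28Eh\ell$. For a Boolean array $V$ with Fourier coefficients $\hat V(S)\in[-1,1]$, choose integers $\beta_S$ within 1 of $s\hat V(S)/\omega_S$. The resulting **encoding** $\beta=\sum_S\beta_S\omega_S$ satisfies

$$
|\beta^g-sV(g)|\le E\ \text{ for all } g,\qquad\|\beta\|\le2s\ell. \tag{4}
$$

The program has one register $\beta_V$ for each array. It is an input if $V$ is unknown, and a constant encoding if $V$ is prescribed. For each template $c$, the program computes

$$
\Pi_c=\prod_{(\varsigma,V,j)\in c}\big(s-\varsigma\beta_V^{(j)}\big).
$$

Its output is

$$
b_k=s^8-1-\sum_c\sum_g(\Pi_c^g)^2 .
$$

The double sum is obtained from $\beta=\sum_c\Pi_c^2$ by the steps $\beta\leftarrow\beta+\beta^{(j)}$, $j=1,\dots,r$. Thus $k=O(Ln/\ell)$.

*Satisfiable case.* Use encodings of satisfying arrays. By (4), at each $g$ one factor of $\Pi_c^g$ has absolute value at most $E$, and the others have absolute value at most $3s$. The double sum is at most $h\ell(27Es^3)^2<s^8$. It lies in $\mathcal O$ and is fixed by all conjugations, so it is an integer. Hence $b_k\ge0$. All constants and registers have norm at most $B=2h\ell(3s\ell)^8$. Since $\log E=O(L\log L)$, we have $\log B=O(L\log L)$.

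*Unsatisfiable case.* Given any inputs in $\mathbb L$, let $V(g)$ be the sign of $\beta_V^g$, chosen arbitrarily at zero. This reproduces the prescribed arrays because $s>E$. Some template $c$ must fail at some $g$. All four factors of $\Pi_c^g$ are then at least $s$. Every other summand is the square of a real number, so $b_k\le-1$. ∎

**Proof of Lemma 2.** Choose a prime $P\in[G^{L\ell},2G^{L\ell}]$. Each $p_j$ has a square root in $\mathbb F_{P^2}$. Since the $\omega_S$ are linearly independent, choosing these roots defines a ring homomorphism $\phi:\mathcal O\to\mathbb F_{P^2}$. Its image is a field $\mathbb F$ of size $m\in\{P,P^2\}$.

Put $\mu=\lfloor m^{1/\ell}\rfloor$. More than $m$ elements of $\mathcal O$ have all coefficients in $\{0,\dots,\mu\}$, so two of them have the same image. Their difference is a nonzero $\xi\in\ker\phi$ with $\|\xi\|\le\mu E$.

Given $\beta\in\mathcal O$, round the coefficients of $\beta/\xi$ to integers to get $\beta'\in\mathcal O$. Then $\beta-\xi\beta'$ has the same image as $\beta$, and

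$$
\|\beta-\xi\beta'\|\le\|\xi\|\,\|\beta/\xi-\beta'\|\le\mu E^2 .
$$

Every element of $\mathbb F$ therefore has a preimage of norm at most $\mu E^2$. Index the tests by $x\in\mathbb F$, and let $(u_x)_i$ be such a preimage of $x^{2^i}$, for $1\le i\le k$.

Let $Y$ consist of the elements of $\mathcal O$ whose coefficients have absolute value at most $k\mu E^2B$. Part 1 follows from submultiplicativity, and

$$
|Y|\le(\mu G)^\ell\le mG^\ell\le m^{1+1/L}.
$$

The norm bounds follow from $\mu\le4G^{2L}$. The prime, the square roots, $\xi$ and initial preimages can all be found by enumeration in time $\mathrm{poly}(m)$.

For part 2, take $t$ distinct indices. Form the matrix with entries $(u_x)_i(u_x)_{i'}$, with one row for each index $x$ and one column for each pair $i\le i'$. Its image under $\phi$ has entries $x^{2^i+2^{i'}}$. These exponents are distinct and smaller than $t$. A nonzero polynomial of degree less than $t$ cannot have $t$ roots, so the image has full column rank. Some maximal minor thus has a nonzero image under $\phi$, and so is a nonzero real number. The original matrix has full column rank over $\mathbb R$, which is the claim. ∎

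**Proof of Lemma 3.** We first analyze the tables before rounding. By (3),

$$
D(w)\ge\|w\|_\infty/B^2. \tag{5}
$$

*Satisfiable case.* Take the intended weights of the run in Lemma 1. The global guards are nonnegative, the local guards are squares, and all coordinates have absolute value at most $B^2$. Hence $D(w)=1$. In row $x$, the answer $y=\langle u_x,b\rangle$ lies in $Y$ and makes every $q_{xyj}$ vanish. Hence $T_x(w)\ge1$.

For the next three steps, suppose the formula is unsatisfiable.

*Exact answers.* Choose $t$ distinct rows and an answer $y_x\in Y$ for each. Let $\Psi$ consist of the global guards and the forms $\pm\delta_{xy_xj}$ and $\pm q_{xy_xj}$, for these rows and all $j$. We claim that

$$
\psi(w)\ge0\ \text{ for all }\psi\in\Psi\quad\Longrightarrow\quad w_0\le0. \tag{6}
$$

Otherwise, scale a counterexample so that $w_0=1$. The chosen $u_x$ span $\mathbb R^k$, since the square of a nonzero linear form cannot vanish on all of them. Let $U$ be an invertible matrix whose rows are $k$ of them, and let $\mathbf y$ list the corresponding answers. The equations $\delta_{xy_xj}=0$ give

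$$
z_0=U^{-1}\mathbf y\in\mathbb L^k,\qquad z_j=(U^{(j)})^{-1}\mathbf y^{(j)}=z_0^{(j)} .
$$

The equations $q_{xy_x0}=\delta_{xy_x0}=0$ give $\langle u_x,(Z_0-z_0z_0^{\mathsf T})u_x\rangle=0$ for all $t$ rows. By Lemma 2, $Z_0=z_0z_0^{\mathsf T}$. The global guards now say that $z_0$ is a run of the program over $\mathbb L$ with nonnegative output. This contradicts Lemma 1 and proves (6).

*Approximate answers.* The coefficients of the forms in $\Psi$ lie in $\mathcal O$ and do not involve $\eta$. Let the integer $M=G^{O(L)}$ bound their norms over all choices of rows and answers.

By Farkas' lemma and Carathéodory's theorem, (6) expresses $-w_0$ as a nonnegative combination of at most $K$ linearly independent forms in $\Psi$. By Cramer's rule, each multiplier is a ratio of two elements of $\mathcal O$ of norm at most $\Delta=(KM)^K$. The product of all $\ell$ conjugates of the denominator is a nonzero integer. The denominator therefore has absolute value at least $\Delta^{-(\ell-1)}$, and the multipliers sum to at most $\Lambda=K\Delta^\ell$. Consequently, for every $\zeta\ge0$,

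$$
\psi(w)\ge-\zeta\ \text{ for all }\psi\in\Psi\quad\Longrightarrow\quad w_0\le\Lambda\zeta. \tag{7}
$$

The reduction uses $\eta=1/(m(2\Lambda+r+1))$. This number has $\mathrm{poly}(n)$ bits and does not depend on whether the formula is satisfiable.

*Bounding the test table.* Suppose $D(w)\le1$. Then $w_0\le1$. Each row value of $D$ is at most $m$, so every guard is at least $-\eta^3$. In particular,

$$
T_{x,y}(w)\le w_0+(r+1)\eta\le2. \tag{8}
$$

If fewer than $t$ rows of $T$ have positive value, then $T(w)\le2t/m$.

Otherwise, choose $t$ such rows and a positive entry $(x,y)$ in each. For these entries, $\sum_jq_{xyj}<\eta^2$, and so $-\eta^3\le q_{xyj}\le2\eta^2$ for every $j$. The remaining local guards give

$$
2\eta|\delta_{xyj}|\le q_{xyj}+\eta^2+\eta^3\le4\eta^2 .
$$

Thus (7) applies with $\zeta=2\eta$. By (8), every row value is then at most $(2\Lambda+r+1)\eta=1/m$.

In both cases $T(w)\le2t/m$. By homogeneity, $T\le(2t/m)D$ everywhere.

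*Rounding.* Replace each entry of both tables by a rational form whose coefficient vector is within $\ell_1$-distance $1/(4mB^2)$. This requires $\mathrm{poly}(n)$ bits per coefficient. By (5), each row value changes by at most $D(w)/(4m)$. The rounded tables $D',T'$ satisfy $\frac34D\le D'\le\frac54D$.

In the unsatisfiable case,

$$
T'\le\frac{2t+1/4}{m}\,D\le\frac{3t}{m}\,D'.
$$

In the satisfiable case, the intended weights give $T'_x(w)\ge\frac34\ge\frac35D'(w)>0$ for all $x$. The tables $D'$ and $\frac m{3t}T'$ have the required properties. ∎

**Proof of Theorem 1.** Given a formula, let $n=2^L$ be the least power of two that is at least three times its number of clauses. We may assume that $n$ is large. Put

$$
c=\lceil3/\epsilon\rceil,\qquad r=L-\lceil c\log_2L\rceil .
$$

Then $\ell=\Theta(n/L^c)$, $k=O(L^{c+1})$, $K=O(L^{2c+3})$ and $\log G=O(L\log L)$.

Form the game of Section 3.1 from the tables of Lemma 3. Since $\log m\ge\ell$, we have $t=m^{o(1)}$ and $A=m^{1+o(1)}$. Hence

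$$
\frac m{5t}=A^{1-o(1)},\qquad \ell\le\log A=O(nL^{2-c}\log L). \tag{9}
$$

It follows that $\log\log A=\Theta(L)$, and so $K+1\le(\log\log A)^{2c+4}$ for large $n$. Take $C=2c+4$.

By (1) and Lemma 3, $\tau\in\mathcal S_1$ if the formula is unsatisfiable, and $\tau\notin\mathcal S_{A^{1-\gamma}}$ if it is satisfiable. The instance is built in time $\mathrm{poly}(A)$. Our choice of $c$ gives $(2c+3)(1/2-\epsilon)\le c-3$, so

$$
K^{1/2-\epsilon}\log A=O(n\log L/L)=o(n).
$$

The proposed algorithm would decide satisfiability in time $2^{o(n)}$, contrary to ETH. ∎

**Proof of Theorem 2.** Extend the preceding game to $N=3+\lceil3/\alpha\rceil$ players. Player 3 has actions $\{0,1\}$. Players $4,\dots,N$ have $A$ actions each and zero features. Player 1's features still depend only on the first two actions.

Call an outcome **legal** if players 1 and 2 choose the same row and, when that row belongs to $D$, players $4,\dots,N$ all choose their first action. Legality does not depend on player 3. Add one feature, with unit vector $e_*$. It is zero for everyone except player 3, whose feature vector is $a_3e_*$ at illegal outcomes and zero at legal ones. Extend $\sigma$ to legal outcomes, with $a_3=0$.

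Under $w=e_*$, the regret of a behavior is its mass on illegal outcomes with $a_3=0$. Under $w=-e_*$, it is the mass on illegal outcomes with $a_3=1$. Both regrets vanish for $\sigma$. Hence every member of $\mathcal S_\kappa$, for any finite $\kappa$, is supported on legal outcomes.

Suppose the formula is unsatisfiable. Extend $\tau$ by setting $a_3=0$ and letting players $4,\dots,N$ act uniformly and independently. This behavior lies in $\mathcal S_1$, so $H^*\ge(N-3)\log A$. The algorithm's output must have entropy at least $3\log A$.

Suppose the formula is satisfiable. Let $\hat\sigma\in\mathcal S_{A^{1-\gamma}}$ place mass $\beta$ on the rows of $T$. At the weights in Lemma 3, extended by zero,

$$
\beta\,\frac m{5t}\,D(w)\le R(\hat\sigma,w)\le A^{1-\gamma}D(w).
$$

By (9), $\beta=o(1)$. The chain rule for entropy gives, for large $n$,

$$
H(\hat\sigma)\le\log(2m)+\log2+\beta(N-3)\log A\le2\log A .
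$$

Estimating the entropy of the output therefore decides satisfiability. Since $N$ is constant, the instance has size $\mathrm{poly}(A)$, and the running-time calculation of Theorem 1 applies. ∎

### Linear Descriptions

**Proof of Lemma 4.** Unmarked probabilities and expectations refer to the original product distribution of $(a,b)$. Write the factorization as $\sum_{e\le S}f_e(a)g_e(b)$ with $f_e,g_e\ge0$, and set $f_e=0$ outside $\mathcal G$. Define

$$
\mathbb P^*(a,b,e)=\frac{\Pr(a)\Pr(b)f_e(a)g_e(b)}{Z},\qquad Z=\mathbb E[\mathbf 1_{\mathcal G}(\rho-\mathrm{hit})].
$$

Since $\mathbb E[\mathrm{hit}]=1/p$, we have $\rho/2\le Z\le\rho$. Hence

$$
\mathbb P^*(a,b,e)\le2\Pr(a)\Pr(b). \tag{10}
$$

We estimate the mean of $W=m-h\cdot\mathrm{hit}$ under $\mathbb P^*$ in two ways.

*Lower estimate.* For each $b$, the variable $\mathrm{hit}$ is binomial with parameters $m$ and $1/h$. Thus

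$$
\mathbb E[W(\rho-\mathrm{hit})]=h\operatorname{Var}(\mathrm{hit})=m(1-1/h).
$$

Since $|W(\rho-\mathrm{hit})|\le hm^2$, restricting to $\mathcal G$ changes this by at most $m/4$. Therefore

$$
\mathbb E^*W\ge\frac m{2\rho}\ge d+2. \tag{11}
$$

*Information in one term.* Conditioned on $e$, the variables $a$ and $b$ are independent under $\mathbb P^*$. Define

$$
\vartheta_x(e,b)=1-h\,\mathbb P^*(a_{x,j}=v\mid e)\ \text{ evaluated at }(j,v)=(j_x,v_x).
$$

Then $\vartheta_x\le1$ and $\mathbb E^*W=\mathbb E^*\sum_x\vartheta_x$.

Put $\eta=p^{-1/4}$. Call $e$ **heavy** if $\mathbb P^*(e)\ge2\exp(-1/(3\eta))$. Fix a heavy $e$, and regard $\vartheta_x$ as a function of $b$ under its original distribution. These variables are $d$-wise independent and have mean zero.

By (10), the conditional law of $a$ given $e$ has relative entropy at most $1/(3\eta)$ from the uniform law. The relative entropies of its coordinate marginals sum to at most this amount. With $\chi(z)=z\log z-z+1$, this reads

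$$
p\sum_x\mathbb E\,\chi(1-\vartheta_x)\le\frac1{3\eta}.
$$

For $\vartheta\le1$ we have $\chi(1-\vartheta)\ge\frac13\min(\vartheta^2,|\vartheta|)$. Hence

$$
\sum_x\mathbb E\min(\vartheta_x^2,|\vartheta_x|)\le\eta^3. \tag{12}
$$

*A tail bound.* Let $\vartheta'_x$ be $\vartheta_x$ clipped to $[-\eta,\eta]$. From (12) and $\mathbb E\vartheta_x=0$,

$$
\sum_x\Pr[\vartheta_x>\eta]\le\eta,\qquad
\sum_x\mathbb E\vartheta'_x\le\eta^2,\qquad
\sum_x\mathbb E(\vartheta'_x)^2\le\eta^3 .
$$

By $d$-wise independence, the probability that at least $d$ of the $\vartheta_x$ exceed $\eta$ is at most $\eta^d$.

The variables $X_x=(\vartheta'_x-\mathbb E\vartheta'_x)/\eta$ have mean zero, absolute value at most 2, and total variance at most 1. Expand $\mathbb E(\sum_xX_x)^d$ and group the index tuples by their pattern of equalities. There are at most $d^d$ patterns. A pattern with a singleton contributes zero, and any other contributes at most $2^d$. Markov's inequality gives

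$$
\Pr\Big[\sum_xX_x>1/\eta\Big]\le(2d\eta)^d.
$$

Outside these two events, $\sum_x\vartheta'_x\le2$ and at most $d-1$ of the $\vartheta_x$ exceed $\eta$. Since $\vartheta_x\le\vartheta'_x+\mathbf 1[\vartheta_x>\eta]$,

$$
\Pr\Big[\sum_x\vartheta_x>d+1\Big]\le2(2d\eta)^d .
$$

*Upper estimate.* By (10), each heavy $e$ contributes $\mathbb P^*$-mass at most $4(2d\eta)^d$ to the event $\sum_x\vartheta_x>d+1$. For large $p$, the entire mass of any other $e$ obeys the same bound. As $\sum_x\vartheta_x\le m$ always,

$$
\mathbb E^*W\le d+1+4mS(2d\eta)^d .
$$

Comparison with (11) proves the lemma. ∎

**Proof of Theorem 3.** We use the following form of the factorization theorem (Braun et al., 2012, Theorem 1). Suppose $\mathcal Q$ is the projection of a linear system with $S$ inequalities. Evaluate finitely many affine functions that are nonnegative on $\mathcal Q$ at finitely many points of $\mathcal Q$. The resulting matrix is a sum of $S+1$ nonnegative rank-one matrices.

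Implicit constants in this proof may depend on $K$ and $\gamma$.

*Parameters.* Let $i=\lceil4/\gamma\rceil$, let $d$ be the largest even integer with $di\le\sqrt K$, and put $k=di$. Choose a prime $p$ between $\frac12A^{1/(i+4)}$ and $A^{1/(i+4)}$. Put $m=p^i$, $h=pm$ and $Y=\{0,1,\dots,kp^2h\}$. Then $m+|Y|=o(A)$ and $A^{1-\gamma}=o(m)$.

For $x\in\mathbb F_{p^i}$, let $u_x\in\{0,\dots,p-1\}^k$ list the coordinates of $(1,x,\dots,x^{d-1})$ over $\mathbb F_p$. By the Vandermonde determinant, any $d$ of these vectors are independent modulo $p$. They therefore have a $d\times d$ minor that is a unit modulo $ph=p^{i+2}$.

For uniform $b\in\{0,\dots,ph-1\}^k$, put $y_b(x)=\langle u_x,b\rangle\in Y$. These answers are uniform and $d$-wise independent modulo $ph$. Identify the residues with $[p]\times[h]$, so that they become the labels of Lemma 4. Given $a$, call $(x,y)$ **marked** if the residue $(j,v)$ of $y$ satisfies $a_{x,j}=v$.

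*Tables.* Use weights $w=(w_0,z,Z)$ with $z\in\mathbb R^k$ and $Z$ symmetric. This takes $(k+1)(k+2)/2\le k^2\le K$ features, and we set any others to zero. Put

$$
q_{xy}=\langle u_x,Zu_x\rangle-2y\langle u_x,z\rangle+y^2w_0,\qquad T_{x,y}=w_0-q_{xy}.
$$

Row $x$ of $D$ consists of $w_0$ and the forms $-m^2q_{xy}$ for $y\in Y$. Let $T^a$ be $T$ with its unmarked entries set to zero.

Suppose $D(w)\le1$. Then $w_0\le1$ and all $q_{xy}\ge-1/m$. Define

$$
I(w)=\{(x,y):\ q_{xy}(w)+1/m<w_0\}.
$$

Entries of $T$ are at most 2 on $I(w)$ and at most $1/m$ elsewhere.

The set $I(w)$ has at most two entries in each row. Indeed, if it is nonempty, then $w_0>0$. The function $y\mapsto q_{xy}+1/m$ is a quadratic with leading coefficient $w_0$ that is nonnegative on $Y$. If it were below $w_0$ at both $y_1$ and some $y_2\ge y_1+2$, it would be negative at $y_1+1$.

By the Sauer–Shelah lemma for halfspaces, there are at most $(m|Y|+1)^{K+1}=p^{O(1)}$ distinct sets $I(w)$. For each of them, a given row contains a marked member with probability at most $2/h$, independently across rows. The probability that $t$ rows do so is at most $(2m/h)^t=(2/p)^t$.

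Choose a constant $t=t(K,\gamma)$ so that the union bound over all these sets is at most $1/(4hm)$ for large $p$. Let $\mathcal G$ consist of those $a$ for which no such set has marked members in $t$ rows. For $a\in\mathcal G$, the condition $D(w)\le1$ implies $T^a(w)\le3t/m$. By homogeneity,

$$
\frac m{3t}\,T^a(w)\le D(w)\qquad\text{for all } w. \tag{13}
$$

*The game.* Form the game of Section 3.1 from $D$ and $\frac m{3t}T$, with $c=|Y|+1$ columns. Add a third player, with zero features, who names a column or stays idle. Player 1 receives the features of a column only when player 3 names that column, and receives zero otherwise. For large $A$, each player has at most $A$ actions.

Let $\sigma$ be uniform on the outcomes $(x,x,y)$, where $x$ is a row of $D$ and $y$ is a column. Let $\tau_a$ place mass $1/(mc)$ on $(x,x,y)$ for each marked entry of $T$, and the remaining mass on an outcome where player 3 is idle. Then

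$$
R(\sigma,w)=\frac{D(w)}c,\qquad R(\tau_a,w)=\frac m{3t}\cdot\frac{T^a(w)}c .
$$

By (13), $\tau_a\in\mathcal S_1$ for all $a\in\mathcal G$.

*The factorization.* Put $\kappa=A^{1-\gamma}$ and $w_b=(1,b,bb^{\mathsf T})$. Then $D(w_b)=1$ and $T_{x,y_b(x)}(w_b)=1$. The affine function

$$
\tau\ \mapsto\ \kappa R(\sigma,w_b)-\sum_{x\text{ a row of }T}\big\langle r_{1,x,y_b(x)}(\tau),w_b\big\rangle
$$

is nonnegative on $\mathcal S_\kappa$. Its value at $\tau_a$ is $(3t\kappa-\mathrm{hit}(a,b))/(3tc)$.

For large $A$, the number $\rho=3t\kappa$ lies between 1 and $m/(2d+4)$. By the factorization theorem and Lemma 4, the size $S$ of any $\kappa$-relaxation satisfies

$$
S+1=\Omega\big(p^{d/4-i}\big)=\Omega\big(A^{(d/4-i)/(i+4)}\big).
$$

Finally, $d>\sqrt K/i-2$, $i\le5/\gamma$ and $i+4\le9/\gamma$. Hence

$$
\frac{d/4-i}{i+4}>\frac{\sqrt K}{4i(i+4)}-1\ge\frac{\gamma^2\sqrt K}{180}-1\ge0 .
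$$

The first inequality is strict, so the stated bound holds for all sufficiently large $A$. ∎
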